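\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hypertexnames=false,hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{introremark}{Remark}
\newtheorem*{introdefinition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}
\newcommand{\wt}{\operatorname{wt}}

\title{\textbf{The least null-control cost of large backward\\
stochastic heat systems with bounded couplings}}
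\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how cheaply \(n\) backward stochastic heat equations can be driven to
zero by \(m\le n\) localized controls, when the two coupling matrices and the
control matrix are constant and have norm at most one. Let
\(q=1+\lfloor\log_\varphi(n/m)\rfloor\), where \(\varphi\) is the golden
ratio. For horizons \(T\le1\) and a control region that is not dense, the
least cost is \(q!\,T^{-q}e^{\mathcal K}\), where \(\mathcal K\) has order
\(\sqrt{q/T}+1/T\) up to an additive constant. In one space dimension, or
when the uncontrolled region is compact, convex and centrally symmetric, we
prove that
\(\mathcal K\sim\frac4\pi\log(1+\sqrt2)\,\ell\sqrt{q/(dT)}\) for fixed \(T\)
and \(q\to\infty\). Here \(d\) is the diffusivity and \(\ell\) is the largest
distance to the control region. The upper bounds come from an explicit system
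that depends only on \(n\) and \(m\). The proof uses an exact diagonalization
of the Gram matrix of iterated Itô integrals and a sharp time-weighted
observability inequality for the scalar heat equation.
\end{abstract}

\textbf{Keywords.} Backward stochastic parabolic system; control cost;
noncommutative Kalman condition; stochastic Gramian; iterated Itô integrals.

\textbf{MSC 2020.} 93B05, 93B07, 60H15, 35K10.

\section*{Introduction}

A Kalman condition tells us that a few controls can steer many coupled
equations. It does not tell us the price. For backward stochastic heat
systems with a drift coupling \(A_1\) and a martingale coupling \(A_2\),
Fadili~\cite{Fadili} proved that null controllability holds exactly when the
words in \(A_1,A_2\), applied to the control matrix, span the state space.
This is the parabolic form of Peng's criterion~\cite{Peng}. Fadili's cost
bound is \(Ce^{C/T}\), with a constant that depends on the matrices in an
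unspecified way. We determine how far this bound can be lowered by the best
choice of matrices of a given size and norm.

Sharp cost estimates are known for several deterministic systems of fixed
dimension. Seidman~\cite{Seidman} found the small-time cost of an ordinary
differential system. Trélat and Zuazua~\cite{TZ1,TZ2} obtained two-term
expansions of its Gramian and optimized the actuators. Zhu~\cite{Zhu} treated
parabolic systems with a vanishing coupling. For a fixed stochastic
differential system, Lü and Wang~\cite{LuWang} give a polynomial small-time
bound. Growth with the dimension has been studied for networks: exponential
lower bounds are proved in~\cite{PZB} for classes of linear networks, and
bilinear networks are considered in~\cite{ZhaoCortes}. We know of no earlier
determination of the optimal cost for a stochastic parabolic system of
growing size.

Our answer has an algebraic factor and a geometric factor. The algebraic
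factor is \(q!\,T^{-q}\), where \(q\) is essentially the logarithm of \(n/m\)
to the base \(\varphi=(1+\sqrt5)/2\). The golden ratio is suggested by a
count. As noted in~\cite[Remark~1.6]{Fadili}, drift and noise letters scale
differently in time. If they receive weights two and one, the number of words
of a given weight is a Fibonacci number. This count does not settle the
problem, because iterated integrals of different words can nearly cancel. The
natural system with one component for each word of low weight in fact misses
the optimum by a power of \(n\) (Example~\ref{ex:tree}).

We therefore diagonalize the Gram matrix of the iterated integrals. Their
second moments are classical~\cite[Chapter~5]{KP}. Their linear relations and
orthogonalization are studied in~\cite{BJA,CFLLOT}, and a factorial
eigenvalue of a related Gram matrix, carried by a Legendre polynomial,
appears in~\cite[Appendix~A.6]{SSM}. We need a basis that is also orthonormal
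for the coefficients of the words. We obtain it from the
\(\mathfrak{sl}_2\) argument familiar from spherical harmonics. In this basis
the severe cancellations involve only a small proportion of the directions.
Our extremal system starts from the shifts on words used in dilation
theory~\cite{Popescu}, and adds a weak coupling that feeds an unused
orthogonal signal into each of these directions.

The geometric factor comes from a scalar problem: observing the heat equation
with the time weight \((t/T)^p\), for large \(p\). Equivalently, the control
must decay almost exponentially at a large rate. Costs exponential in the
square root of the rate are familiar from rapid
stabilization~\cite{CoronNguyen}; here we need the best constant. Our lower
bound uses the zeros of a Laplace transform, in the manner
of~\cite{CoronGuerrero,Lissy}. Our upper bound uses the moment
method~\cite{FR} and a cutoff. The two bounds meet because they involve
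asymptotically the same Blaschke product.

\subsection*{Setting and statement of the main theorem}

Fix a bounded connected \(C^2\) domain \(\D\subset\R^N\), a nonempty open set
\(G\subset\D\), and \(d>0\). Let \(W\) be a scalar Brownian motion with
augmented filtration \((\mathcal F_t)\). The system of~\cite{Fadili} is
\begin{equation}
\begin{cases}
dy=[-d\Delta y+A_1y+A_2Y+B\1_Gv]\,dt+Y\,dW_t&\text{in }(0,T)\times\D,\\
y=0&\text{on }(0,T)\times\partial\D,\\
y(T)=y_T,
\end{cases}
\tag{I.1}
\end{equation}
with constant matrices \(A_1,A_2\in\R^{n\times n}\) and
\(B\in\R^{n\times m}\). We write \(\|\cdot\|\) and \(\|\cdot\|_G\) for the
\(L^2\) norms on \(\D\) and \(G\). Matrices carry the Euclidean operator
norm.

\begin{introdefinition}
The cost \(C_T=C_T(A_1,A_2,B)\in(0,\infty]\) is the least constant such that
every \(y_T\in L^2_{\mathcal F_T}(\Omega;L^2(\D)^n)\) admits an adapted
control with
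\[
y(0)=0,\qquad \E\int_0^T\|v(t)\|_G^2\,dt\le C_T\,\E\|y_T\|^2 .
\]
A triple is \emph{normalized} if \(\|A_1\|,\|A_2\|,\|B\|\le1\). The infimum
of \(C_T\) over normalized triples is denoted by \(\mathfrak C_T(n,m)\).
\end{introdefinition}

For \(1\le m\le n\), put
\[
q=1+\Bigl\lfloor\log_\varphi\frac nm\Bigr\rfloor,\qquad
\ell=\sup_{x\in\D}\operatorname{dist}(x,G),\qquad
\sigma=\frac4\pi\log(1+\sqrt2).
\]
The sharp constant will be obtained under the condition
\begin{equation}
N=1,\quad\text{or}\quad
\D\setminus G\text{ is compact, convex and centrally symmetric.}
\tag{I.2}
\end{equation}

\begin{maintheorem}
Assume \(\ell>0\). There are \(c,C>0\), depending only on \(\D,G,d\), such
that for all \(1\le m\le n\) and \(0<T\le1\),
\begin{equation}
c\,\frac{q!}{T^q}\exp\Bigl(c\sqrt{\frac qT}+\frac cT\Bigr)
\le\mathfrak C_T(n,m)\le
\frac{q!}{T^q}\exp\Bigl(C\sqrt{\frac qT}+\frac CT\Bigr).
\tag{I.3}
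\end{equation}
If \textup{(I.2)} also holds, then for fixed \(T\in(0,1]\) and
\(n/m\to\infty\),
\begin{equation}
\mathfrak C_T(n,m)=\frac{q!}{T^q}
\exp\Bigl((\sigma+o(1))\,\ell\sqrt{\frac q{dT}}\Bigr).
\tag{I.4}
\end{equation}
The upper bounds in \textup{(I.3)} and \textup{(I.4)} are realized by a
normalized triple that depends only on \(n\) and \(m\).
\end{maintheorem}

With one control and \(L=\log_\varphi n\), Stirling's formula turns (I.4)
into
\[
\log\mathfrak C_T(n,1)=L\log L-(1+\log T)L
+\frac{4\log(1+\sqrt2)}{\pi}\,\ell\sqrt{\frac L{dT}}+o(\sqrt L).
\]
By (I.3), the first two terms are the same for every geometry with
\(\ell>0\). They depend on noncommutativity: for commuting normalized
couplings, \(\log C_T\ge(1-o(1))\sqrt n\log n\) (Example~\ref{ex:comm}).

\begin{introremark}
\textbf{External inputs.}
Besides standard facts, we use the duality and factorization
of~\cite{Fadili}, recalled in Section~1.1, and the scalar observability
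inequality~\cite{FCZ}
\begin{equation}
\|e^{\tau d\Delta}u_0\|^2\le e^{C/\tau}\int_0^\tau
\|e^{td\Delta}u_0\|_G^2\,dt,\qquad u_0\in L^2(\D),\quad0<\tau\le1,
\tag{I.5}
\end{equation}
where \(\Delta\) is the Dirichlet Laplacian and \(C=C(\D,G,d)\).
\end{introremark}

Section~1 separates the algebraic problem from the scalar one and solves
each. Section~2 combines the results. Section~3 finds the exact small-time
exponent of a given Gramian and compares the optimum with simpler families of
couplings.

\section{Duality and tools}

Throughout, \(0<T\le1\). The Fibonacci numbers start with \(F_1=F_2=1\) and
satisfy \(\varphi^{k-2}\le F_k\le\varphi^{k-1}\) for \(k\ge1\).

\subsection{Reduction to a weighted scalar inequality}

Let \(dS=-A_1^*S\,dt-A_2^*S\,dW_t\) with \(S(0)=I_n\), and put
\(R(t)=\E[S(t)^*BB^*S(t)]\). By~\cite[Proposition~1.2 and
Lemma~1.3]{Fadili}, \(C_T\) is the least constant such that
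\begin{equation}
\E\|S(T)u(T)\|^2\le C_T\int_0^T\!\!\int_Gu(t,x)^*R(t)u(t,x)\,dx\,dt
\tag{1.1}
\end{equation}
for all \(u(t)=e^{td\Delta}u_0\), \(u_0\in L^2(\D)^n\). (The duality used
there is Douglas' lemma, which preserves the constant.) Itô's formula gives
\begin{equation}
R(t)=e^{t\mathcal L}(BB^*),\qquad
\mathcal L(Q)=-A_1Q-QA_1^*+A_2QA_2^*.
\tag{1.2}
\end{equation}
For a normalized triple and \(t\le1\), it also gives
\(e^{-2}|\xi|^2\le\E|S(t)\xi|^2\le e^3|\xi|^2\).

For an integer \(p\ge0\), let \(H_p(T)\) be the least constant such that
\begin{equation}
\|u(T)\|^2\le H_p(T)\int_0^T\Bigl(\frac tT\Bigr)^p\|u(t)\|_G^2\,dt
\tag{1.3}
\end{equation}
for all scalar solutions \(u(t)=e^{td\Delta}u_0\). It is nondecreasing in
\(p\).

\begin{lemma}[Reduction]\label{lem:red}
Let the triple be normalized and let \(\gamma>0\).
\begin{enumerate}
\item[\textup{(i)}] If some unit vector satisfies
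\(\xi^*R(t)\xi\le\gamma t^p\) on \([0,T]\), then
\(C_T\ge e^{-2}H_p(T)/(\gamma T^p)\).
\item[\textup{(ii)}] If \(R(t)\ge\gamma t^pI_n\) on \([0,T]\), then
\(C_T\le e^3H_p(T)/(\gamma T^p)\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), test (1.1) with \(\xi\) times a scalar solution. For (ii), apply
(1.3) to each component of \(u\).
\end{proof}

\subsection{Diagonalization of the iterated integrals}

Let \(\mathcal P\) be the space of real polynomials in two noncommuting
letters \(\la,\lb\). The words, including the empty word \(\emptyset\), are
declared orthonormal. Give \(\la\) weight two and \(\lb\) weight one, write
\(\wt w\) for the total weight of a word, and let \(\mathcal P_k\) be the
span of the words of weight \(k\). Sorting words by their first letter gives
\(\dim\mathcal P_k=F_{k+1}\le\varphi^k\). Define
\[
\I_\emptyset=1,\qquad
\I_{\la w}(t)=\int_0^t\I_w(s)\,ds,\qquad
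\I_{\lb w}(t)=\int_0^t\I_w(s)\,dW_s,
\]
and extend linearly to \(\I_P\), \(P\in\mathcal P\).

Every word has a unique form
\(w(\alpha)=\la^{\alpha_0}\lb\la^{\alpha_1}\cdots\lb\la^{\alpha_j}\), with
\(j\ge0\) and \(\alpha\in\mathbb Z_{\ge0}^{j+1}\). Let \(\Theta\) be the
derivation with \(\Theta\la=\emptyset\) and \(\Theta\lb=0\). If
\(\mathbf e_i\) denotes a unit multi-index, then
\[
\Theta w(\alpha)=\sum_{i=0}^j\alpha_i\,w(\alpha-\mathbf e_i),\qquad
\Theta^*w(\alpha)=\sum_{i=0}^j(\alpha_i+1)\,w(\alpha+\mathbf e_i).
\]
Put \(\mathcal H_k=\mathcal P_k\cap\ker\Theta\). The map \(h\mapsto\lb h\)
embeds \(\mathcal H_k\) isometrically in \(\mathcal H_{k+1}\). We may
therefore fix orthonormal bases \(\mathcal B_k\) of \(\mathcal H_k\) with
\(\lb\mathcal B_k\subset\mathcal B_{k+1}\). For \(h\in\mathcal B_k\) and
\(i\ge0\), set
\[
e_{h,i}=\sqrt{\frac{k!}{i!\,(k+i)!}}\;(\Theta^*)^ih\ \in\mathcal P_{k+2i}.
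\]
We call \((e_{h,i})_{i\ge0}\) the \emph{string} of \(h\), and write
\(P_{h,i}=\langle P,e_{h,i}\rangle\).

\begin{lemma}[Diagonalization]\label{lem:diag}
We have \(|\mathcal B_0|=1\) and \(|\mathcal B_k|=F_k\) for \(k\ge1\). The
vectors \(e_{h,i}\) form an orthonormal basis of \(\mathcal P\). For every
\(P\in\mathcal P\),
\begin{gather}
\E\,\I_P(t)^2=\sum_{k\ge0}\ \sum_{h\in\mathcal B_k}t^k
\Bigl(\sum_{i\ge0}\frac{t^iP_{h,i}}{\sqrt{i!\,(k+i)!}}\Bigr)^2,
\tag{1.4}\\
\E\,\I_{P\lb}(t)=0,\qquad
\E\,\I_{P\lb}(t)^2=\int_0^t\E\,\I_P(s)^2\,ds.
\tag{1.5}
\end{gather}
\end{lemma}

\begin{proof}
The commutator \(\Theta\Theta^*-\Theta^*\Theta\) multiplies \(w(\alpha)\) by
\[
\sum_{i=0}^j\bigl((\alpha_i+1)^2-\alpha_i^2\bigr)=\wt w(\alpha)+1.
\]
Hence \(\Theta^*\) is injective. The orthogonal decomposition
\(\mathcal P_k=\mathcal H_k\oplus\Theta^*\mathcal P_{k-2}\) gives the
dimensions and shows that the strings span \(\mathcal P\). For
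\(h\in\mathcal H_k\), induction on \(i\) gives
\(\Theta(\Theta^*)^ih=i(k+i)(\Theta^*)^{i-1}h\). Orthonormality follows.

Next,
\[
\I_{w(\alpha)}(t)=\int_{t>t_1>\dots>t_j>0}\
\prod_{i=0}^j\frac{(t_i-t_{i+1})^{\alpha_i}}{\alpha_i!}\,
dW_{t_j}\cdots dW_{t_1},\qquad t_0=t,\quad t_{j+1}=0.
\]
The gaps \(t_i-t_{i+1}\) add up to \(t\), so
\(\I_{\Theta^*P}(t)=t\,\I_P(t)\). Integrals with different values of \(j\)
are orthogonal. For equal \(j\), Itô's isometry and Dirichlet's integral give
\begin{equation}
\E[\I_{w(\alpha)}(t)\I_{w(\beta)}(t)]
=\frac{t^{|\alpha|+|\beta|+j}}{(|\alpha|+|\beta|+j)!}
\prod_{i=0}^j\binom{\alpha_i+\beta_i}{\alpha_i}.
\tag{1.6}
\end{equation}
Appending \(\lb\) increases \(j\) by one and leaves the product unchanged.
This proves (1.5).

The operator \(e^\Theta\) substitutes \(\la+\emptyset\) for \(\la\). By
Vandermonde's identity, the product in (1.6) is
\(\langle e^\Theta w(\alpha),e^\Theta w(\beta)\rangle\). This inner product
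vanishes for different values of \(j\), and the exponent in (1.6) is the mean
of the two weights. Since \(e^\Theta\) fixes \(\ker\Theta\), we get
\[
\E[\I_h(t)\I_{h'}(t)]=\frac{t^k}{k!}\langle h,h'\rangle,
\qquad h\in\mathcal H_k,\quad h'\in\mathcal H_{k'}.
\]
Together with \(\I_{(\Theta^*)^ih}(t)=t^i\I_h(t)\), this proves (1.4).
\end{proof}

\begin{remark}
By (1.4), each \(h\in\mathcal B_k\) contributes one nonzero eigenvalue to the
matrix \((\E[\I_w(t)\I_{w'}(t)])_{w,w'}\), for \(t>0\). It equals
\(\sum_it^{k+2i}/(i!(k+i)!)\), the modified Bessel function of order \(k\) at
\(2t\).
\end{remark}

Formula (1.4) applies componentwise to polynomials with coefficients in
\(\R^m\). If such a polynomial has only words of weight \(k\), then
\begin{equation}
\E|\I_P(t)|^2\le\frac{(2t)^k}{k!}|P|^2,
\tag{1.7}
\end{equation}
because \(\binom ki\le2^k\). Put \(M_\la=-A_1\), \(M_\lb=-A_2\), and let
\(M_w\) be the product corresponding to \(w\). By (1.2), the solution of
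\[
dX=M_\la X\,dt+M_\lb X\,dW_t,\qquad X(0)=B,
\]
satisfies \(\E[XX^*]=R\). Picard iteration therefore gives
\begin{equation}
\xi^*R(t)\xi=\E\Bigl|\sum_w\I_w(t)\,B^*M_w^*\xi\Bigr|^2.
\tag{1.8}
\end{equation}
The series converges absolutely in \(L^2(\Omega)\), by (1.7).

\subsection{A weakly observed direction in every system}

\begin{proposition}\label{prop:weak}
Let \(p=\max\{q-5,0\}\). For every normalized triple there is a unit vector
\(\xi\) such that
\[
\xi^*R(t)\xi\le30\,\frac{t^p}{p!},\qquad0\le t\le1.
\]
\end{proposition}

\begin{proof}
If \(p=0\), use \(R(t)\le e^3I_n\). Otherwise \(n\ge m\varphi^{p+4}\).
Associate with \(\xi\) the formal series \(P=\sum_w(B^*M_w^*\xi)\,w\). Let
\(V\subset\R^n\) be the subspace on which
\[
P_{h,i}=0\qquad\text{whenever }h\in\mathcal B_k\text{ and }k+i<p.
\]
The number of scalar conditions is at most
\[
m\sum_{k<p}(p-k)\varphi^k\le m\varphi^p\sum_{j\ge1}j\varphi^{-j}
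=m\varphi^{p+3}.
\]
Thus \(\dim V\ge m\varphi^{p+2}\). Each \(M_wB\) has squared Hilbert--Schmidt
norm at most \(m\). The nonnegative quadratic form
\[
\mathcal N(\xi)=\sum_{\wt w\ge p}2^{p-\wt w}|B^*M_w^*\xi|^2
\]
therefore has trace at most
\(m\sum_{k\ge p}2^{p-k}\varphi^k=2m\varphi^{p+2}\). Choose a unit vector
\(\xi\in V\) with \(\mathcal N(\xi)\le2\).

If \(P_{h,i}\ne0\) and \(h\in\mathcal B_k\), then \(l=k+i-p\ge0\). For
\(t\le1\),
\[
\frac{2^{k+2i-p}\,t^{k+2i}}{i!\,(k+i)!}
\le\frac{t^p}{p!}\,\frac{2^l}{l!}\,\frac{2^i}{i!}
\le\frac{2t^p}{p!}\,\frac{2^i}{i!}.
\]
Apply (1.4) to the truncations of \(P\) by weight, use Cauchy--Schwarz in
\(i\), and pass to the limit in (1.8). This gives
\[
\xi^*R(t)\xi\le2e^2\frac{t^p}{p!}
\sum_{k}\sum_{h\in\mathcal B_k}\sum_i2^{p-k-2i}|P_{h,i}|^2
=2e^2\frac{t^p}{p!}\,\mathcal N(\xi)\le30\,\frac{t^p}{p!}.\qedhere
\]
\end{proof}

\subsection{An extremal system}

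\begin{proposition}\label{prop:ext}
There is an absolute integer \(q_0\ge0\) such that, for all \(1\le m\le n\),
some normalized triple satisfies
\[
R(t)\ge\frac{t^{q+q_0}}{(q+q_0)!}\,I_n,\qquad0\le t\le1.
\]
\end{proposition}

\begin{proof}
First let \(m=1\), and define \(p\ge0\) by \(F_{p+2}\le n<F_{p+3}\). We shall
obtain
\begin{equation}
R(t)\ge\frac{t^{p+q_1}}{(p+q_1)!}\,I_n,\qquad0\le t\le1,
\tag{1.9}
\end{equation}
with \(q_1\) absolute. Note that \(t^j/j!\) is nonincreasing in \(j\). If
\(A_1=0\), \(A_2\) is the lower shift and \(B\) is the first basis vector,
then \(R(t)=\operatorname{diag}(t^j/j!)_{0\le j<n}\). This handles any
bounded range of \(n\), so we may assume that \(p\) exceeds an absolute
constant. Fix an integer \(r\ge2\) with
\(\sum_{j>r}j\varphi^{-j}\le\varphi^{-4}\), and put \(\varepsilon=p^{-r}\).

\emph{The state space.}
Form a set \(\mathcal E\) of \(n-1\) basis vectors as follows. Take all
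\(F_{p+2}-1\) vectors \(e_{h,i}\) of weight less than \(p\). Add
\(n-F_{p+2}<F_{p+1}\) basis vectors of weight \(p\), giving priority to the
\(F_{p-2}\) elements of \(\mathcal B_p\setminus\lb\mathcal B_{p-1}\). If all
those elements are taken, let \(\mathcal S\) be their set and put
\(\kappa=p\). Otherwise put \(\mathcal S=\mathcal B_{p-1}\) and
\(\kappa=p-1\). In both cases
\[
\mathcal S\subset\mathcal E\cap\mathcal B_\kappa,\qquad
|\mathcal S|\ge\varphi^{p-4},
\]
and for \(h\in\mathcal S\) the string of \(\lb h\) does not meet
\(\mathcal E\).

Call \(e_{h,i}\in\mathcal E\) \emph{deep} if \(h\in\mathcal B_k\) with
\(k<p-r\). The number of deep vectors is at most
\(\sum_{j>r}j\varphi^{p-j}\le|\mathcal S|\). Choose an injection \(J\) from
the deep vectors into \(\mathcal S\). Extend it linearly to
\(\operatorname{span}\mathcal E\), with \(J=0\) on the other elements of
\(\mathcal E\). The state space is the \(n\)-dimensional Euclidean space
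\[
V=\{\xi_0\emptyset+P\lb:\ \xi_0\in\R,\ P\in\operatorname{span}\mathcal E\}
\subset\mathcal P.
\]

\emph{The matrices.}
Let \(\partial_\la\) delete an initial letter \(\la\) and annihilate all
other words. Define \(\partial_\lb\) in the same way. These contractions
preserve \(V\), since \(\operatorname{span}\mathcal E\) contains all words of
weight less than \(p\). The map \(U(\xi_0\emptyset+P\lb)=(JP)\lb\) is also a
contraction of \(V\). Set
\[
M_\la^*=\partial_\la|_V,\qquad
M_\lb^*=\partial_\lb|_V+\varepsilon U,\qquad B=\emptyset.
\]
We shall correct the norm of \(M_\lb\) at the end. For \(\xi\in V\), put
\(Z_\xi=\langle\xi,X\rangle-\I_\xi\). Since
\(d\I_\xi=\I_{\partial_\la\xi}\,dt+\I_{\partial_\lb\xi}\,dW_t\) and
\(Z_\xi(0)=0\),
\begin{equation}
Z_\xi=\varepsilon\I_{\lb U\xi}+Z'_\xi,\qquad
Z'_\xi(t):=\int_0^tZ_{M_\la^*\xi}\,ds+\int_0^tZ_{M_\lb^*\xi}\,dW_s.
\tag{1.10}
\end{equation}

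\emph{The main term.}
Let \(\xi=\xi_0\emptyset+P\lb\) and \(\rho(t)=t^{\kappa+2}/(\kappa+2)!\). The
polynomial \(\lb JP\) lies in \(\mathcal H_{\kappa+1}\) and shares no string
with \(P\). By (1.4) and (1.5), \(\E\,\I_{\lb U\xi}^2=\rho\,|JP|^2\) and
\begin{equation}
\E\bigl(\I_\xi+\varepsilon\I_{\lb U\xi}\bigr)(t)^2
=\xi_0^2+\int_0^t\E\,\I_P(s)^2\,ds+\varepsilon^2\rho(t)|JP|^2.
\tag{1.11}
\end{equation}
Here \(|JP|^2\) is the sum of the squares of the deep coordinates of \(P\).

The other coordinates have \(p-r\le k\) and \(k+2i\le p\), hence
\(i\le r/2\). For \(k\le p\) and a polynomial \(Q(s)=\sum_{i\le r/2}Q_is^i\),
\[
\int_0^1s^kQ(s)^2\,ds\ge\frac14\int_{1-1/p}^1Q(s)^2\,ds
\ge c_r\,p^{-r-1}\sum_iQ_i^2.
\]
The last step follows from the substitution \(s=1-s'/p\) and the equivalence
of norms on polynomials of degree at most \(r/2\). For large \(p\) we have
\(c_rp^{-r-1}\ge\varepsilon^2\). By (1.4), each such string contributes to
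the integral in (1.11) at least
\[
\varepsilon^2\sum_i\frac{t^{k+2i+1}}{i!\,(k+i)!}P_{h,i}^2
\ge\varepsilon^2\frac{t^{p+1}}{p!}\sum_iP_{h,i}^2
\ge\varepsilon^2\rho(t)\sum_iP_{h,i}^2.
\]
Thus (1.11) is at least \(\varepsilon^2\rho(t)|\xi|^2\).

\emph{The remainder.}
Let \(\zeta(t)=\sup_{|\xi|=1}\E Z_\xi(t)^2\). Since \(\|M_\la\|\le1\) and
\(\|M_\lb\|\le2\), (1.10) gives, for \(|\xi|=1\) and \(t\le1\),
\[
\E Z'_\xi(t)^2\le10\int_0^t\zeta,\qquad
\zeta(t)\le2\varepsilon^2\rho(t)+20\int_0^t\zeta.
\]
We have \(\int_0^t\rho\le\rho(t)/p\). For \(p\ge160\), iterating the second
inequality gives \(\zeta\le4\varepsilon^2\rho\), and the first then gives
\(\E Z'_\xi(t)^2\le\varepsilon^2\rho(t)/4\). Now
\(\langle\xi,X\rangle=\I_\xi+\varepsilon\I_{\lb U\xi}+Z'_\xi\), so the
triangle inequality yields
\[
R(t)\ge\tfrac14\varepsilon^2\rho(t)I_n.
\]

\emph{Normalization.}
Put \(\theta=(1+\varepsilon)^{-2}\), \(A_1=-\theta M_\la\) and
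\(A_2=-\sqrt\theta M_\lb\). This triple is normalized. By (1.2), the change
replaces \(R(t)\) by \(R(\theta t)\), and \(\theta^{\kappa+2}\ge1/2\) for
large \(p\). Hence
\[
R(t)\ge\frac{p^{-2r}}8\,\frac{t^{p+2}}{(p+2)!}\,I_n
\ge\frac{t^{p+2r+3}}{(p+2r+3)!}\,I_n,
\]
which proves (1.9).

For general \(m\), take a direct sum of \(m\) such systems, of dimensions
\(\lfloor n/m\rfloor\) or \(\lceil n/m\rceil\) adding up to \(n\). Each
summand has \(\varphi^p\le2n/m<\varphi^{q+2}\), so \(p\le q+1\). We may take
\(q_0=q_1+1\).
\end{proof}

\subsection{Weighted observability in a general domain}

In this subsection and the next we take \(d=1\). This is achieved by a
dilation of space, which preserves \(H_p(T)\) and replaces \(\ell\) by
\(\ell/\sqrt d\). Put \(\Lambda_0=p/(2T)\). The function
\(\Phi(x)=\log\bigl((2-x^2)/x^2\bigr)\) is positive and decreasing on
\((0,1)\), and
\begin{equation}
\int_0^1\Phi(x)\,dx=2\sqrt2\log(1+\sqrt2)=\frac{\pi\sigma}{\sqrt2}.
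\tag{1.12}
\end{equation}

\begin{lemma}[Uniform bounds]\label{lem:unif}
For \(p\ge0\) and \(0<T\le1\),
\[
H_p(T)\le\exp\bigl(C\sqrt{p/T}+C/T\bigr).
\]
If \(\ell>0\), then also \(H_p(T)\ge ce^{c/T}\).
\end{lemma}

\begin{proof}
For \(p=0\) the upper bound is (I.5). For \(p\ge1\), let
\(\delta=\frac12\min\{T,\sqrt{T/p}\}\). On \([T-\delta,T]\) we have
\((t/T)^p\ge e^{-2p\delta/T}\ge e^{-\sqrt{p/T}}\). Apply (I.5) on this
interval.

The lower bound is classical~\cite{FCZ,Miller}. Fix a nonzero \(u_0\ge0\)
supported at positive distance from \(G\). The Gaussian bound on the heat
kernel gives \(\|u(t)\|_G\le Ce^{-c/t}\), whereas
\(\|u(T)\|\ge\|u(1)\|>0\).
\end{proof}

\begin{lemma}[Lower bound]\label{lem:low}
Suppose that \(\D\setminus G\) contains a set \(O\) which is either an open
ball of radius \(\ell_0\) or, when \(N=1\), an open interval of length
\(\ell_0\) with an endpoint on \(\partial\D\). There is \(C\), independent of
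\(p\) and \(T\in(0,1]\), such that
\[
\log H_p(T)\ge\sigma\ell_0\sqrt{p/T}-C\log(p/T)
\qquad\text{whenever }p/T\ge C.
\]
\end{lemma}

\begin{proof}
In the first case let \(\psi_k\) be the normalized radial Dirichlet
eigenfunctions of \(O\). In the second case take all its normalized Dirichlet
eigenfunctions. The eigenvalues \(\nu_1<\nu_2<\cdots\) satisfy
\(\sqrt{\nu_k}=k\pi/\ell_0+O(1)\), by the asymptotics of the zeros of Bessel
functions. The normal derivative of \(\psi_k\) is a constant \(\beta_k\ne0\)
on \(\partial O\cap\D\).

Write \(H=H_p(T)\), and extend \(\psi_1\) by zero. By duality, (1.3) provides
a source \(v\), vanishing outside \(G\), such that
\[
\int_0^T(1-s/T)^{-p}\|v(s)\|^2\,ds\le H
\]
and the Dirichlet solution of \(y_s=\Delta y+v\), \(y(0)=\psi_1\), satisfies
\(y(T)=0\). Set \(\hat y(\lambda)=\int_0^Te^{\lambda s}y(s)\,ds\), and define
\(\hat v\) likewise. Then
\begin{equation}
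(-\Delta-\lambda)\hat y(\lambda)=\psi_1+\hat v(\lambda),
\qquad\hat y(\lambda)\in H^2(\D)\cap H_0^1(\D).
\tag{1.13}
\end{equation}
Since \((1-s/T)^p\le e^{-2\Lambda_0s}\), we have
\(\|\hat v(\lambda)\|\le\sqrt H\) for
\(\operatorname{Re}\lambda\le\Lambda_0\).

By Weyl's bound, some \(\Lambda\in[\Lambda_0-1,\Lambda_0]\) lies at distance
at least \(c\Lambda_0^{-N/2}\) from the Dirichlet spectrum of \(\D\).
Consider the entire function
\(\Psi(\lambda)=\int_{\partial O}\hat y(\lambda)\). On the line
\(\operatorname{Re}\lambda=\Lambda\), the spectral theorem, (1.13) and the
trace inequality give
\begin{equation}
|\Psi(\lambda)|\le C\|\nabla\hat y(\lambda)\|
\le C\Lambda^{(N+1)/2}(1+\sqrt H).
\tag{1.14}
\end{equation}
Moreover, \(\Psi\) is bounded on \(\{\operatorname{Re}\lambda\le\Lambda\}\),
because \(y\in L^2(0,T;H_0^1(\D))\).

Test (1.13) at \(\lambda=\nu_k\) against \(\psi_k\) on \(O\), where
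\(\hat v=0\). Green's formula gives \(\beta_k\Psi(\nu_k)=\delta_{k1}\). We
may therefore divide \(\Psi\) by the Blaschke product
\[
b(\lambda)=\prod_{k\ge2,\ \nu_k<\Lambda}
\frac{\nu_k-\lambda}{2\Lambda-\nu_k-\lambda},
\]
which has modulus one on \(\operatorname{Re}\lambda=\Lambda\). The quotient
is bounded and holomorphic in the half-plane. By the Phragmén--Lindelöf
principle, \(|\beta_1b(\nu_1)|^{-1}\) is at most the right-hand side of
(1.14). On the other hand, comparison of a monotone sum with the integral
(1.12) gives
\[
-\log b(\nu_1)\ge\sum_{k\ge2,\ \nu_k<\Lambda}
\Phi\bigl(\sqrt{\nu_k/\Lambda}\bigr)
\ge\sigma\ell_0\sqrt{\Lambda/2}-C\log\Lambda.
\]
Since \(2\Lambda=p/T+O(1)\), the lemma follows.
\end{proof}

\subsection{The sharp constant}

\begin{proposition}\label{prop:sharp}
Assume \(\ell>0\) and \textup{(I.2)}. For fixed \(T\in(0,1]\),
\[
\log H_p(T)=(\sigma\ell+o(1))\sqrt{p/T}\qquad\text{as }p\to\infty.
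\]
\end{proposition}

\begin{proof}
In the convex case, \(\ell\) is the inradius of \(\D\setminus G\). By
symmetry and convexity, a largest inscribed ball can be centred at the centre
of symmetry. It touches the boundary at two opposite points. The supporting
hyperplanes at those points show that, in suitable coordinates,
\(\D\setminus G\subset\{|x_1|\le\ell\}\). When \(N=1\), the distance \(\ell\)
is attained either at an endpoint of \(\D\) or at the midpoint of an open
interval of length \(2\ell\) contained in \(\D\setminus G\). In all cases
Lemma~\ref{lem:low} applies with \(\ell_0=\ell\). It remains to prove the
upper bound. Fix \(\ell<\ell_1<\ell_2\). Constants may now depend on
\(\ell_1,\ell_2\).

\emph{Step 1: rapid decay on a circle.}
On \(\mathbb T=\R/2\ell_2\mathbb Z\), the eigenvalues of \(-\partial_x^2\)
are \(\nu_k=(k\pi/\ell_2)^2\), \(k\ge0\). For a large integer \(K\), put
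\begin{equation}
\Lambda=\bigl((K+\tfrac12)\pi/\ell_2\bigr)^2,\qquad
\mathcal M=\exp\bigl(\sigma\ell_2\sqrt{\Lambda/2}\bigr).
\tag{1.15}
\end{equation}
For \(0\le k\le K\), let
\[
b_k(\lambda)=\prod_{0\le j\le K,\ j\ne k}
\frac{\nu_j-\lambda}{2\Lambda-\nu_j-\lambda}.
\]
Over the same indices, \(\prod|j^2-k^2|\) equals \(K!^2\) if \(k=0\), and
\((K-k)!(K+k)!/2\) otherwise. It is always at least \(K!^2/2\). By (1.12),
\[
\frac1{|b_k(\nu_k)|}
\le\frac2{K!^2}\prod_{j=0}^K\bigl(2(K+\tfrac12)^2-j^2\bigr)
=(2K+1)^2\exp\sum_{j=1}^K\Phi\Bigl(\frac j{K+\frac12}\Bigr)
\le C\Lambda\mathcal M.
\]
Define a real function \(f_k\) by
\[
\int_0^\infty e^{\lambda s}f_k(s)\,ds
=\Bigl(\frac{2\Lambda-\nu_k}{2\Lambda-\lambda}\Bigr)^2
\frac{b_k(\lambda)}{b_k(\nu_k)},
\qquad\operatorname{Re}\lambda\le\Lambda.
\]
This is possible because the right-hand side is rational, vanishes at
infinity, and has its poles in \((\Lambda,\infty)\). Its value at \(\nu_j\)
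is \(\delta_{jk}\) for \(j\le K\). Fourier inversion on
\(\operatorname{Re}\lambda=\Lambda\) gives
\(|f_k(s)|\le C\Lambda^2\mathcal Me^{-\Lambda s}\).

Let \(\omega=\{\ell_1<|x|\le\ell_2\}\subset\mathbb T\). Let \(\psi\) run over
the normalized sines and cosines of frequency \(k(\psi)\le K\), including the
constant. Their norms on \(\omega\) are bounded below independently of \(K\).
For \(z_0\in L^2(\mathbb T)\), solve \(z_s=z_{xx}+g\), \(z(0)=z_0\), with
\[
g(s)=-\sum_\psi f_{k(\psi)}(s)\,\langle z_0,\psi\rangle\,
\frac{\1_\omega\psi}{\|\psi\|_{L^2(\omega)}^2}.
\]
Sines and cosines are orthogonal to each other on \(\omega\). Hence
\(\int_0^\infty e^{\nu_{k(\psi)}s}\langle g,\psi\rangle\,ds
=-\langle z_0,\psi\rangle\), and so
\[
\langle z(s),\psi\rangle
=-\int_s^\infty e^{\nu_{k(\psi)}(s'-s)}\langle g(s'),\psi\rangle\,ds'.
\]
For the frequencies above \(K\), use Duhamel's formula from time zero. Since
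\(|\nu_k-\Lambda|\ge1\) for all \(k\) when \(K\) is large, we obtain, in
\(L^2(\mathbb T)\),
\begin{equation}
\|z(s)\|+\|g(s)\|\le\Lambda^C\mathcal Me^{-\Lambda s}\|z_0\|.
\tag{1.16}
\end{equation}
The maps \(z_0\mapsto z(s)\) and \(z_0\mapsto g(s)\) are linear and preserve
oddness. Tensoring them with the heat semigroup of \(\R^{N-1}\) gives a
solution of \(z_s=\Delta z+g\) on \(\mathbb T\times\R^{N-1}\) that satisfies
(1.16), with \(g=0\) for \(|x_1|<\ell_1\). The energy identity for
\(e^{\Lambda s}z\) then gives
\(\int_0^1e^{2\Lambda s}\|\nabla z\|^2ds
\le\Lambda^C\mathcal M^2\|z_0\|^2\).

\emph{Step 2: rapid decay in \(\D\).}
Let \(y_0\in L^2(\D)\), extended by zero. In the convex case, choose
\(\chi\in C_c^\infty(\D\cap\{|x_1|<\ell_1\})\) equal to one near
\(\D\setminus G\). Let \(z\) start from the restriction of \(y_0\) to
\(\{|x_1|<\ell_2\}\), and put
\[
y(s)=\chi z(s)+(1-\chi)(1-\Lambda s)_+\,e^{s\Delta}y_0,
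\qquad v=y_s-\Delta y.
\]
Then \(y\) satisfies the Dirichlet condition and \(y(0)=y_0\). Since
\(\chi g=0\), every term of \(v\) contains \(1-\chi\) or a derivative of
\(\chi\). Thus \(v\) vanishes outside \(G\). Step~1 and the energy estimate
for \(e^{s\Delta}y_0\) give
\begin{equation}
\sup_{0\le s\le1}e^{2\Lambda s}\|y(s)\|^2
+\int_0^1e^{2\Lambda s}\|v(s)\|^2\,ds
\le\Lambda^C\mathcal M^2\|y_0\|^2.
\tag{1.17}
\end{equation}

When \(N=1\), choose a finite union of open intervals \(G'\subset G\) such
that every point of \(\overline\D\) is at distance less than \(\ell_1\) from
\(G'\). There are finitely many components of \(\overline\D\setminus G'\).
Take cutoffs \(\chi_i\) with disjoint supports, each equal to one near one
component. For an interior component, centre the circle at its midpoint. For
a component containing an endpoint of \(\D\), centre the circle at that
endpoint and extend \(y_0\) oddly about it; the solution then vanishes there.
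Each \(\chi_i\) can be supported within distance less than \(\ell_1\) of its
centre. The formula for \(y\), with \(\sum\chi_iz_i\) and \(\sum\chi_i\) in
place of \(\chi z\) and \(\chi\), has the same properties as before.

\emph{Step 3: observability.}
Let \(u(t)=e^{t\Delta}u_0\), and take \(y_0=u(T)\). For \(0<\tau<T\),
\[
\|u(T)\|^2=\langle y(\tau),u(T-\tau)\rangle
-\int_0^\tau\langle v(s),u(T-s)\rangle\,ds.
\]
By (1.17),
\begin{equation}
\|u(T)\|^2\le\Lambda^C\mathcal M^2\Bigl(e^{-2\Lambda\tau}\|u(T-\tau)\|^2
+\int_0^\tau e^{-2\Lambda s}\|u(T-s)\|_G^2\,ds\Bigr).
\tag{1.18}
\end{equation}
Fix \(0<\eta<1\). Let \(\Lambda\) be the least number of the form (1.15) that
is at least \((1+2\eta)\Lambda_0\). Put \(\tau=\Lambda_0^{-1/4}\) and
\(\delta=\Lambda_0^{-1/2}\). For large \(p\),
\[
(1-s/T)^p\ge e^{-2(1+\eta)\Lambda_0s},\qquad0\le s\le\tau+\delta.
\]
Denote the integral in (1.3) by \(\mathcal O\). The integral in (1.18) is at
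most \(\mathcal O\). By (I.5) on \((T-\tau-\delta,T-\tau)\),
\[
e^{-2\Lambda\tau}\|u(T-\tau)\|^2
\le\exp\bigl(-2\eta\Lambda_0\tau+4\Lambda_0\delta+C/\delta\bigr)\mathcal O
\le\mathcal O
\]
for large \(p\). Hence \(H_p(T)\le2\Lambda^C\mathcal M^2\), and
\[
\limsup_{p\to\infty}\frac{\log H_p(T)}{\sqrt{p/T}}
\le\sigma\ell_2\sqrt{1+2\eta}.
\]
Let \(\eta\downarrow0\) and \(\ell_2\downarrow\ell\).
\end{proof}

\section{Proof of the main theorem}

\subsection{The upper bounds}

For the triple of Proposition~\ref{prop:ext}, Lemma~\ref{lem:red}(ii) gives
\begin{equation}
C_T\le e^3\frac{(q+q_0)!}{T^{q+q_0}}H_{q+q_0}(T)
\le C\Bigl(\frac qT\Bigr)^{q_0}\frac{q!}{T^q}H_{q+q_0}(T).
\tag{2.1}
\end{equation}
A fixed power of \(q/T\) is \(\exp(o(\sqrt{q/T}))\) as \(q/T\to\infty\). Thus
Lemma~\ref{lem:unif} gives the upper bound in (I.3). Under (I.2),
Proposition~\ref{prop:sharp}, with \(\ell/\sqrt d\) in place of \(\ell\),
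gives the upper bound in (I.4).

\subsection{The lower bounds}

Let \(p=\max\{q-5,0\}\). For every normalized triple,
Proposition~\ref{prop:weak} and Lemma~\ref{lem:red}(i) give
\begin{equation}
C_T\ge\frac{p!}{30e^2T^p}H_p(T)
\ge\frac1{30e^2}\Bigl(\frac Tq\Bigr)^5\frac{q!}{T^q}H_p(T).
\tag{2.2}
\end{equation}
Since \(\ell>0\), the set \(\D\setminus G\) contains a ball. Hence
\(H_p(T)\ge ce^{c\sqrt{p/T}}\), by Lemma~\ref{lem:low} when \(p/T\) is large
and by Lemma~\ref{lem:unif} when it is bounded. Take the geometric mean with
\(H_p(T)\ge ce^{c/T}\), and use \(\sqrt{q/T}\le\sqrt{p/T}+\sqrt5/T\). After
decreasing \(c\) to absorb \((T/q)^5\), we obtain the lower bound in (I.3).
Under (I.2), the lower bound in (I.4) follows from (2.2) and
Proposition~\ref{prop:sharp}. The main theorem is proved.

\section{Examples and comparison with commuting couplings}

Formula (1.4) also identifies the best exponent in the coercivity estimate
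of~\cite[Lemma~1.5]{Fadili} for the Gramian \(G_\tau=\int_0^\tau R(t)\,dt\).
This is the stochastic analogue of Seidman's exponent~\cite{Seidman}.

\begin{proposition}[The exponent of a given system]\label{prop:exp}
Let a normalized triple satisfy the word-rank condition. Let \(k_*\) be the
least integer such that the columns of the matrices \(M_wB\) with
\(\wt w\le k_*\) span \(\R^n\). Then
\(\lambda_{\min}(G_\tau)\asymp\tau^{k_*+1}\) as \(\tau\downarrow0\), with
constants depending on the triple. Moreover, with \(c=c(\D,d)>0\),
\begin{equation}
C_T\ge c\,\frac{k_*!}{(4T)^{k_*}},\qquad0<T\le1.
\tag{3.1}
\end{equation}
\end{proposition}

\begin{proof}
Choose a unit vector \(\xi\) with \(B^*M_w^*\xi=0\) for \(\wt w<k_*\). By
(1.7) and (1.8),
\[
\xi^*R(t)\xi\le\Bigl(\sum_{k\ge k_*}\sqrt{\frac{(2\varphi t)^k}{k!}}\Bigr)^2
\le C\,\frac{(4t)^{k_*}}{k_*!},\qquad t\le1,
\]
with \(C\) absolute. This bounds \(\lambda_{\min}(G_\tau)\) from above. It
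also gives (3.1) by Lemma~\ref{lem:red}(i), since testing (1.3) on the first
eigenfunction shows that \(H_p(T)\ge c\).

Now let \(\xi\) be any unit vector, and put
\(P=\sum_{\wt w\le k_*}(B^*M_w^*\xi)w\). Then \(|P|\) is bounded below
uniformly in \(\xi\). By (1.4), scaling and the linear independence of
monomials, \(\int_0^\tau\E|\I_P|^2\ge c'\tau^{k_*+1}|P|^2\) for \(\tau\le1\).
The rest of the series (1.8) has squared norm \(O(\tau^{k_*+2})\) in
\(L^2((0,\tau)\times\Omega)\). The triangle inequality gives the lower bound.
\end{proof}

For Examples~3.1, 3.2 and 3.5 of~\cite{Fadili}, the last words needed are
\(\la\), \(\lb\) and \(\la\lb\). The proposition returns the exponents
\(3\), \(2\) and \(4\) computed there.

\begin{example}[Commuting couplings]\label{ex:comm}
Let \(m=1\), fix \(T\le1\), and consider normalized controllable triples. If
\(A_2=0\), then \(k_*=2n-2\). If \(A_1=0\), then \(k_*=n-1\). If \(A_1\) and
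\(A_2\) commute, the words of weight at most \(k\) produce at most
\((k+2)^2/4\) different vectors, so \(k_*\ge2\sqrt n-2\). By (3.1), as
\(n\to\infty\), \(\log C_T\) is at least
\[
(2-o(1))\,n\log n,\qquad(1-o(1))\,n\log n,\qquad(1-o(1))\sqrt n\log n,
\]
respectively. Without these restrictions, the least value of \(\log C_T\) is
asymptotic to \(\log n\log\log n/\log\varphi\).
\end{example}

\begin{example}[The tree of words is not optimal]\label{ex:tree}
Take as state space the span of the words of weight at most \(2l\), where
\(l\ge1\). Let \(M_\la^*=\partial_\la\), \(M_\lb^*=\partial_\lb\) and
\(B=\emptyset\). This triple is normalized, \(n=F_{2l+3}-1\), and
\(k_*=2l=q+O(1)\) is as small as the dimension allows. Here
\(\langle\xi,X\rangle=\I_\xi\). Choose \(\xi=\sum_{i\le l}\xi_i\la^i\) so
that \(l!\,\I_\xi\) is the monic Chebyshev polynomial of degree \(l\) on
\([0,T]\). Then \(|\xi|\ge\xi_l=1\), and on \([0,T]\),
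\[
\xi^*R(t)\xi\le\frac{4\,(T/4)^{2l}}{l!^2}
\le4^{1-l}\frac{T^{2l}}{(2l)!}.
\]
Lemma~\ref{lem:red}(i) with \(p=0\) gives \(C_T\ge c\,4^l(2l)!\,T^{-2l}\).
For fixed \(T\), this exceeds the optimum by a factor of at least
\(n^{\log2/\log\varphi-o(1)}\), where \(\log2/\log\varphi=1.44\ldots\). Thus
a system with the best small-time exponent can be far from having the best
cost.
\end{example}

\begin{remark}[Global controls]
If \(G=\D\), then \(c(p+1)/T\le H_p(T)\le(p+1)/T\). The upper bound holds
because \(\|u(t)\|\) decreases, and the lower bound follows from the first
eigenfunction. By (2.1) and (2.2),
\(\mathfrak C_T(n,m)=q!\,T^{-q}(2q/T)^{O(1)}\). The exponential factors in
the main theorem are therefore due entirely to localization.
\end{remark}

\section*{Conclusion and perspectives}

For normalized triples and \(T\le1\), the least cost of (I.1) is
\(q!\,T^{-q}\) times a weighted observability constant of the scalar heat
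equation, up to powers of \(q/T\) and a bounded shift of the weight exponent.
We found the order of the logarithm of this constant whenever \(\ell>0\), and
its leading coefficient under (I.2).

Two questions remain. When \(N\ge2\) and (I.2) fails, Lemma~\ref{lem:low}
bounds the coefficient below in terms of the largest uncontrolled ball, and
we have no matching upper bound. In the algebraic problem,
Propositions~\ref{prop:weak} and~\ref{prop:ext} leave a gap of a fixed power
of \(q/T\). Closing it would give the least cost of global controls up to a
constant factor.

\section*{Declarations}

This text was written by an AI system. The proofs use no data and no computer
calculations.

\end{document}
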